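\documentclass[abstract=true, DIV=14]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[labelfont=bf]{caption}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The price of incrementality in $k$-center clustering: three levels suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-0.6in}
\begin{abstract}
In the $k$-center problem we choose $k$ points of a finite metric space so that every point is as close as possible to a chosen one. Gonzalez's algorithm orders the points so that, for every $k$, the first $k$ of them are within a factor $2$ of optimal. Kozma recently showed that no way of ordering the points guarantees a smaller factor, even on the line. His proof balances an unbounded number of values of $k$ against each other, and reaches the factor $2$ in the limit.

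We give a simpler proof, in which one fixed input and three values of $k$ force the factor $2$ exactly. For general metrics the input has seven points, and on the line it consists of sixteen small integers. In both cases the argument takes a few lines.
\end{abstract}

\section{Introduction}\label{sec1}

Let $S$ be a set of $n$ points with a metric $d$. The cost of a set $C\subseteq S$ of \emph{centers} is
\[
\cost(C)=\max_{x\in S}\min_{c\in C} d(x,c).
\]
The (discrete) \emph{$k$-center} problem is to find $k$ centers of least cost. We write $\OPT_k$ for this cost.

An \emph{incremental} algorithm sees all of $S$ but is not told $k$. It opens centers one at a time and never closes them, so it produces a chain $C_1\subset C_2\subset\dots\subset C_n=S$ with $|C_k|=k$. We refer to the index $k$ as the \emph{level}. The approximation ratio of the algorithm is
\[
\cR=\sup_S\ \max_{1\le k<|S|}\frac{\cost(C_k)}{\OPT_k}.
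\]

Gonzalez~\cite{Gon85} showed that always opening a point farthest from the current centers gives $\cR\le 2$. Kozma~\cite{Koz26} proved that this is best possible, regardless of running time.

\begin{theorem}[Kozma]\label{thm1}
Every incremental $k$-center algorithm has $\cR\ge2$, even on inputs from the line.
\end{theorem}

His proof, the only one we know of, uses an infinite family of inputs. For each $m\ge3$ it takes a root $\rho_m\in(1,2)$ of $\bigl(\frac{\rho-1}{\rho}\bigr)^{m-2}=2-\rho$ and places $m+1$ points with gaps depending on $\rho_m$. It then proves an identity for the tail sums of the gaps by induction, determines the optimum at every level, and describes the solutions within a factor less than $\rho_m$ of it. This gives $\cR\ge\rho_m$, and a further estimate gives $\rho_m\to2$. With three levels the construction yields about $1.802$, and each improvement uses one more level. This suggests the question:

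\smallskip
\textbf{\emph{Can one input, at a few levels, force the full factor $2$?}}
\smallskip

It can, and this makes all of the steps above unnecessary.

\begin{theorem}\label{thm2}
There is a set of sixteen integers on which every incremental algorithm has $\cost(C_k)\ge2\OPT_k$ for some $k\in\{4,5,9\}$.
\end{theorem}

Theorem~\ref{thm2} implies Theorem~\ref{thm1}, and shows in addition that the worst case is attained. To prove it we exhibit solutions of costs $3$, $2$ and $1$, and show that nested solutions cannot have costs below $6$, $4$ and $2$. Where \cite{Koz26} finds a level that punishes each possible first center, we read the chain \emph{backwards}. The last level restricts the available centers so much that the middle level has just one acceptable solution, and none of the centers of that solution can be spared.

\paragraph{Related work.}
The question, and the insight that one should look at more than two levels, come from~\cite{Koz26}. Our building block is the folklore tight example for Gonzalez's algorithm: for three equally spaced points, an endpoint is twice as bad a center as the midpoint.

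For polynomial-time algorithms, incremental or not, a ratio below $2$ in general metrics would imply $P=NP$; see~\cite{Gon85,HS85}. Lower bounds of $2$ for other incremental problems were given by Mettu and Plaxton~\cite{MP03}, for the $k$-median cost, and by Du, Xu and Zhu~\cite{DXZ15}, for centers confined to the boundary of a convex polygon. Our proofs rely on none of these results.

\section{The lower bound}\label{sec2}

As a warmup, \S\,\ref{sec21} proves $\cR\ge2$ for general metrics. In \S\,\ref{sec22} we run the same argument on the line and obtain Theorem~\ref{thm2}; that subsection can be read on its own. The remarks in \S\,\ref{sec23} are not needed for either proof.

\subsection{Three levels on seven points}\label{sec21}

Take the following points in the plane, with the $\ell_\infty$ distance:
\[
z=(0,1),\quad p_1=(3,1),\quad p_2=(4,0),\quad p_3=(5,1),\quad p_4=(5,2),\quad p_5=(6,3),\quad p_6=(6,4).
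\]
The solutions $\{p_1\}$, $\{z,p_4\}$ and $\{z,p_2,p_5\}$ have costs $3$, $2$ and $1$. A ratio below $2$ therefore requires $\cost(C_1)<6$, $\cost(C_2)<4$ and $\cost(C_3)<2$.

The only pairs at distance less than $2$ are the pairs $p_i,p_{i+1}$. So $C_3$ contains $z$, and each of its other two centers serves three consecutive points $p_i$. Hence $C_3=\{z,p_2,p_5\}$. Removing $z$ leaves $z$ at distance $4$ from the remaining centers, and removing $p_5$ does the same to $p_6$. Hence $C_2=\{z,p_5\}$. These two points are at distance $6$, so $\cost(C_1)\ge6$, a contradiction.

\subsection{Three levels on the line}\label{sec22}

Take five equally spaced triples, centered at consecutive multiples of $6$ and with spacing alternately $1$ and $2$, and add the point $3$:
\[
S=\{-13,-12,-11\}\cup\{-8,-6,-4\}\cup\{-1,0,1\}\cup\{4,6,8\}\cup\{11,12,13\}\cup\{3\}.
\]
The three solutions
\[
\{-11,-4,3,11\},\qquad \{1,\pm6,\pm12\},\qquad \{0,\pm4,\pm6,\pm8,\pm12\},
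\]
drawn in Figure~\ref{fig1}, show that $\OPT_4\le3$, $\OPT_5\le2$ and $\OPT_9\le1$. Theorem~\ref{thm2} thus follows from the next lemma.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.48cm,y=0.8cm]
\foreach \lo/\hi in {-13/-8,-6/-1,0/6,8/13}
  {\fill[black!12,rounded corners=3pt] (\lo-0.4,1.73) rectangle (\hi+0.4,2.27);}
\foreach \lo/\hi in {-13/-11,-8/-4,-1/3,4/8,11/13}
  {\fill[black!12,rounded corners=3pt] (\lo-0.4,0.73) rectangle (\hi+0.4,1.27);}
\foreach \lo/\hi in {-13/-11,-8/-8,-6/-6,-4/-4,-1/1,3/4,6/6,8/8,11/13}
  {\fill[black!12,rounded corners=3pt] (\lo-0.4,-0.27) rectangle (\hi+0.4,0.27);}
\foreach \yy/\kk/\rr in {0/9/1,1/5/2,2/4/3}{
  \node[left] at (-13.6,\yy) {\small $k=\kk$};
  \node[right] at (13.6,\yy) {\small cost $\rr$};
  \foreach \xx in {-13,-12,-11,-8,-6,-4,-1,0,1,3,4,6,8,11,12,13}
    {\fill (\xx,\yy) circle (1.5pt);}
}
\foreach \xx in {-11,-4,3,11} {\draw[thick] (\xx,2) circle (3.8pt);}
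\foreach \xx in {-12,-6,1,6,12} {\draw[thick] (\xx,1) circle (3.8pt);}
\foreach \xx in {-12,-8,-6,-4,0,4,6,8,12} {\draw[thick] (\xx,0) circle (3.8pt);}
\foreach \xx in {-12,-8,-6,-4,-1,0,1,3,4,6,8,12}
  {\node at (\xx,-0.65) {\scriptsize $\xx$};}
\end{tikzpicture}
\caption{The set $S$ and the three solutions. Centers are circled and clusters are shaded.\label{fig1}}
\end{figure}

\begin{lemma}\label{lem}
If $\cost(C_9)<2$ and $\cost(C_5)<4$, then $C_5=\{0,\pm6,\pm12\}$, and hence $\cost(C_4)\ge6$.
\end{lemma}

\begin{proof}
\emph{Level $9$.} The set $S$ consists of nine maximal runs of consecutive integers (the bottom row of Figure~\ref{fig1}). Since $\cost(C_9)<2$, every run contains a center, and so exactly one. In a run of three points, this center must be the midpoint. Thus $\pm1,\pm11,\pm13$ are not in $C_9$, and therefore not in $C_5$.

\emph{Level $5$.} To serve the points $-12,-8,0,8,12$ at distance less than $4$, the set $C_5$ must now meet, respectively, the five disjoint sets
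\[
\{-12\},\qquad\{-8,-6\},\qquad\{0,3\},\qquad\{6,8\},\qquad\{12\}.
\]
So it consists of one point from each, and in particular $\pm4\notin C_5$. The point $-1$ can then only be served by $0$, so $0\in C_5$ and $3\notin C_5$. This leaves only $-6$ to serve $-4$, and only $6$ to serve $4$. Hence $C_5=\{0,\pm6,\pm12\}$.

\emph{Level $4$.} The point of $C_5\setminus C_4$ is at distance at least $6$ from every point of $C_4$.
\end{proof}

This proves Theorem~\ref{thm2}, and with it Theorem~\ref{thm1}.

\subsection{Fewer levels, and more}\label{sec23}

\paragraph{Two levels.}
Three is the least number of levels for such a proof. Kozma~\cite{Koz26} obtains the golden ratio $\phi$ from levels $1$ and $2$, and remarks that for wide classes of inputs these two levels give no more. The same holds for every input and any two levels $k<\ell$. If $\OPT_k\le\phi\OPT_\ell$, start the chain with an optimal solution for level $k$; then $\cost(C_\ell)\le\phi\OPT_\ell$. Otherwise, let $C_\ell$ be optimal, and let $C_k$ contain a nearest point of $C_\ell$ to each center of an optimal solution for level $k$. (This projection step is standard for incremental medians; see~\cite{CKNY08}.) Then
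\[
\cost(C_k)\le\OPT_k+\OPT_\ell<(1+1/\phi)\OPT_k=\phi\OPT_k.
\]

\paragraph{Many levels.}
If a bound in the limit is enough, Kozma's argument can itself be shortened, by keeping his idea and giving up the exact balancing. Take the input $\{0,1,2,4,\dots,2^m\}$ with $m\ge1$, and let $x$ be the first center. If $x\le1$, the ratio at level $1$ is at least $(2^m-1)/2^{m-1}=2-2^{1-m}$. Otherwise let $T=\{x,2x,4x,\dots,2^m\}$ and $k=|T|$. Replacing $x$ by $x/2$ in $T$ shows $\OPT_k\le x/2$. On the other hand, $\cost(C_k)\ge x$: either $C_k=T$ and the point $0$ is at distance $x$ from it, or $C_k$ misses a point $y\ge2x$, which is at distance at least $y/2$ from all other points. So $\cR\ge2-2^{1-m}$ for every $m$.

\section{Conclusion and the use of AI}\label{sec3}

The full price of incrementality is already paid in a conflict between three levels, with radii $3$, $2$ and $1$, and two levels never suffice. We have not determined the least number of points that forces the factor $2$, either on the line or in general metrics.

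The constructions in this note were found, and the text was written, by an AI model (Claude). No computer enumeration was used, and none is needed to check the proofs.

\end{document}
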